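# The Exponential Cost of Black-Box Queries in PAC-Bayesian Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a PAC-Bayesian robustness bound needs when the attacker knows the posterior and can query a voter drawn from it. The answer is not monotone in the power of the attacker. Polynomially many examples suffice if the attacker makes no query, and also if it sees the whole voter. With $q$ label queries, exponentially many in $q$ can be necessary, even for linear voters under $\ell_\infty$ perturbations.

For general voters on $d$-bit inputs, we show *(i)* that the sample size is $2^q\,d\,\mathrm{KL}$, up to a constant when $q=O(\log d)$ and up to $2^{o(q)}$ when $d=q^{\omega(1)}$, and *(ii)* that with prescribed queries, bounded KL and boundedly many perturbations, an exponential cost occurs if and only if constant-query locally decodable codes of polynomial length exist. Finally, *(iii)* one sequentially learned posterior avoids this cost, and satisfies Catoni's bound against every attack.

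## 1 Introduction

A classifier that is accurate on clean data can often be fooled by a small change of its input. One defense is to learn a distribution $Q$ over voters, and to deploy either their majority vote or a secret voter drawn from $Q$. PAC-Bayes theory suits such models. Its bounds hold for all posteriors at once, so they certify $Q$ however it was trained.

Viallard, Vidot, Habrard and Morvant (2021) gave the first general bounds of this kind for adversarial risks. Their complexity term involves neither the input dimension nor the number $n$ of perturbations tried. However, the distribution of the perturbations must be fixed before the posterior is learned. They therefore attack the prior, whereas a real attacker targets the deployed model.

Their Theorem 7 compares two quantities: a maximum over perturbations of an average over voters, and an average of maxima. In the first, the attacker knows nothing about the drawn voter. In the second, it knows everything. The usual black-box attacker, who asks for a few labels before choosing a perturbation, lies between the two.

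We prove that the intermediate case is exponentially harder to certify than either extreme. The table gives the worst-case sample size at which the generalization gap becomes small for all posteriors with $\mathrm{KL}\le K$, on $d$-bit inputs.

| Attacker | Examples needed |
|---|---|
| uses perturbations fixed a priori (Viallard et al.) | $K$ |
| knows $Q$, makes one attempt | $d\,K$ |
| knows $Q$, makes $n$ random attempts | $n\,d\,K$ |
| knows $Q$, makes $q$ label queries | $2^q\,d\,K$ |
| sees the drawn voter (classical) | $K$ |

Theorem 6 states the three middle rows precisely. Theorem 5 shows that exponential growth already occurs for linear voters. In dimension $d$, a constant gap can survive $2^{\Omega(\sqrt{d/\log d})}$ examples, and no additional data-dependent term repairs the bound.

**Organization of the paper.** Section 2 gives the setting and earlier work. Section 3 defines the risks and states the main results. Section 4 gives an algorithm that avoids the lower bounds. The proofs are in the Appendix.

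## 2 Basics on attacks against a posterior

### 2.1 General setting

A *problem* consists of an input space $X$, a nonempty set $U(x)\subseteq X$ of admissible perturbed inputs for each $x$, a finite indexed set $\mathcal H$ of voters $h:X\to\{-1,+1\}$, and a prior $P$ on $\mathcal H$. An example is a pair $z=(x,y)$. The $Q$-weighted majority vote is $H_Q$. All maps are assumed measurable.

An attack on $z$ is described by a vector $a\in[0,1]^{\mathcal H}$, where $a(h)$ is its probability of fooling $h$. A *threat model* assigns a nonempty compact set $\mathcal A(z)$ of attacks to each example. An attacker who knows $Q$ achieves
$$L(Q,z)=\max_{a\in\mathcal A(z)}\ \mathbb E_{h\sim Q}\,a(h).$$
This function is convex in $Q$. Its means under a distribution $D$ and over a sample $S$ are $R_D(Q)$ and $R_S(Q)$. A PAC-Bayesian bound controls
$$\mathrm{Gap}_m(K)=\sup_D\ \mathbb E_{S\sim D^m}\sup_{Q:\ \mathrm{KL}(Q\|P)\le K}\big[R_D(Q)-R_S(Q)\big].$$
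If each $\mathcal A(z)$ is a single attack, the Donsker–Varadhan inequality and Hoeffding's lemma give the classical bound
$$\mathrm{Gap}_m(K)\le\inf_{\lambda>0}\Big[\frac K\lambda+\frac{\lambda}{8m}\Big]=\sqrt{\frac K{2m}}.\tag{1}$$

### 2.2 Related works

**Attacks and defenses.** Attacks that use only labels were studied by Lowd and Meek (2005) and Brendel et al. (2018). Mixtures facing an attacker who knows the weights but not the draw were studied by Feige et al. (2015) and Pinot et al. (2020).

**Generalization bounds.** Attias et al. (2022) give bounds for mixtures when the attacker makes no query. Yin et al. (2019) show that $\ell_\infty$ robustness of a single linear classifier has a cost polynomial in the dimension. Montasser (2026) and Hanneke and Shaeiri (2026) obtain white-box sample sizes linear in the VC dimension for specific aggregation rules. These works do not treat queries to a secret voter.

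Uniform convergence is known to fail for specially built convex losses (Shalev-Shwartz et al., 2010; Feldman, 2016). In Theorem 5 we cannot choose the loss, which comes from linear classifiers and a standard attack. Livni and Moran (2020) limit PAC-Bayes by forcing the KL term to be large. Our posteriors have small KL.

**Codes and interactive proofs.** Our lower bounds treat the voter as a verifier and the attacker as a prover. Restricting a polynomial to a line through a secret point is an idea of Beaver and Feigenbaum (1990). Appendix D adapts the INDEX protocol of Chakrabarti et al. (2015), and its case $q=0$ is the familiar Merlin–Arthur fingerprinting tradeoff. Theorem 7 follows the approach of Briët, Dvir and Gopi (2019), who obtain codes from failures of uniform convergence for smooth functions. What we add is the connection to adversarial robustness, the joint dependence on $q$, $d$ and $K$, and a verifier implemented by a single linear inequality.

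## 3 PAC-Bayes against attackers who query the voter

### 3.1 The adversarial risks

**Definition 1 ($q$-query risk).** A $q$-query attack on $(x,y)$ is a complete binary tree of depth $q$. Its internal nodes carry points of $X$ and its leaves carry points of $U(x)$. The labels that $h$ gives to the internal points determine a leaf $x'$, and the attack succeeds if $h(x')\ne y$. We write $L^q$ for the resulting loss. In the variant with *prescribed queries*, the $q$ queried points are specified in advance for each example, and only the leaves are chosen.

As in decision-based attacks, queries may lie outside $U(x)$. Giving the voter to the attacker yields
$$L^\infty(Q,z)=\mathbb E_{h\sim Q}\max_{x'\in U(x)}\mathbf I[h(x')\ne y],$$
which obeys (1).

**Definition 2 (Tuned averaged-max risk).** For $n\ge1$, let
$$A^n(Q,z)=\max_{\omega}\ \mathbb E_{h\sim Q}\Pr_{x_1,\dots,x_n\sim\omega}\big[\exists j:\ h(x_j)\ne y\big],$$
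where $\omega$ ranges over distributions on $U(x)$ and the draws are independent.

With $\omega$ fixed a priori, this is the quantity bounded in the proof of Theorem 7 of Viallard et al.

### 3.2 Relations between the risks

**Proposition 3.** For every $Q$ and $z=(x,y)$,
$$\tfrac12\max_{x'\in U(x)}\mathbf I[H_Q(x')\ne y]\ \le\ L^0\ \le\ L^q\ \le\ \min\{L^\infty,\,2^qL^0\},$$
$$\max\big\{L^0,\ (1-e^{-n2^{-q}})L^q\big\}\ \le\ A^n\ \le\ nL^0 .$$

Thus each of these risks controls the worst-case risk of the majority vote. Both $L^0$ and $L^\infty$ generalize at polynomial cost, and $L^q$ lies between them.

### 3.3 PAC-Bayesian bounds and their limits

The committee argument of Langford, Seeger and Megiddo (2001) gives a general upper bound.

**Proposition 4.** Suppose each $\mathcal A(z)$ lies in the convex hull of at most $e^{\Pi}$ points of $[0,1]^{\mathcal H}$. Then for every integer $N\ge1$,
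$$\mathrm{Gap}_m(K)\le\sqrt{\frac{\Pi}{2N}}+\sqrt{\frac{NK}{2m}} .$$
If $|X|\le2^d$, one can take $\Pi=2^{q+1}d$ for $L^q$ and $\Pi=nd$ for $A^n$.

The factor $2^q$ counts all nodes of the attack tree, although a voter meets only $q+1$ of them. Our first main result shows that an exponential factor is nevertheless necessary.

**Theorem 5 (Linear voters).** Let $g\ge2$ and $s\ge1$ be integers, and let $M=g^s$. There exist
$$q\le s\,\big(2\log_2(gs)+17\big),\qquad d=O\big(gs^2\log(gs)\big),$$
and a prior $P$ on at most $2^d$ affine threshold classifiers of $\mathbb R^d$, such that the following hold for the $q$-query risk with unit $\ell_\infty$ balls.

1. There is a distribution $D$ such that, for every sample $S$ of $m\le M/200$ examples from its support, some posterior satisfies
$$\mathrm{KL}(Q\|P)\le d,\qquad R_S(Q)\le0.51,\qquad R_D(Q)\ge0.99 .$$
2. Let $m\le\sqrt M/200$. Let $\mathsf B(S,Q)$ be any function which, under every data distribution and with probability at least $1-\delta$, bounds the true risks of all posteriors with $\mathrm{KL}\le d$ simultaneously. Then there are a distribution $D'$ and a fixed posterior $Q$ with $\mathrm{KL}\le d$ such that
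$$R_{D'}(Q)\le0.51,\qquad \Pr_{S\sim D'^m}\big[\mathsf B(S,Q)\ge0.99\big]\ge0.99-\delta .$$

Taking $g=2$ gives $M=2^{\Omega(\sqrt{d/\log d})}$. For any $\varepsilon>0$, taking $g$ to be a large fixed power of $s$ gives $M\ge2^{(1/2-\varepsilon)q}$ for large $s$, with $d$ polynomial in $q$. Hence no bound of the form
$$R_D(Q)\le R_S(Q)+\mathrm{poly}(d,q,\mathrm{KL})\,/\,m^{c},\qquad c>0,$$
can hold for linear voters. Part 2 also covers bounds with further terms, such as a total variation or a measure of diversity.

For the same prior, the two extreme attackers are easy to certify. By (1), $O(d)$ examples suffice for $L^\infty$. The inputs produce at most $(|\mathcal H|+1)^d\le2^{d(d+1)}$ label patterns, so by Proposition 4, $O(d^3)$ examples suffice for $L^0$.

For general voters, Proposition 4 is essentially sharp in all three parameters together. Let $m^*(q,d,K)$ be the largest $m$ for which some problem with $|X|\le2^d$ has $\mathrm{Gap}_m(K)\ge1/2$ for the $q$-query risk.

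**Theorem 6 (General voters).** There is an absolute constant $C$ with the following property. Let $K\ge C$, $d\ge C(q+\log_2K)$ and $\mu=2+q/\log_2d$. Then
$$\mu^{-C\mu}\cdot2^q\,d\,K\ \le\ m^*(q,d,K)\ \le\ C\cdot2^q\,d\,K .$$
The lower bound is witnessed by posteriors with empirical risk at most $0.02$ and true risk at least $0.97$. The same statements hold for prescribed queries, and for $A^n$ with $q=\log_2n$.

So $m^*=\Theta(2^qdK)$ when $q=O(\log d)$, and $m^*=2^{(1\pm o(1))q}dK$ when $q\to\infty$ and $d=q^{\omega(1)}$. For $n$ polynomial in $d$, the tuned averaged-max risk needs $\Theta(ndK)$ examples. The absence of $n$ and $d$ from the bounds of Viallard et al. therefore relies on fixing $\omega$ in advance.

### 3.4 The exact cost is a question about codes

A *$(k,\delta)$-locally decodable code* (LDC) maps $M$-bit messages to $N$-bit words. Given any word within relative distance $\delta$ of a codeword, a randomized decoder recovers any requested message bit with probability at least $2/3$, by reading at most $k$ positions nonadaptively.

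**Theorem 7.** Consider attacks with prescribed queries.

1. For all $K,\eta>0$ there is $c>0$ with the following property. If a problem with $q$ queries and $|U(x)|\le2^d$, $d\ge1$, has $\mathrm{Gap}_m(K)>\eta$, then there is a $(d/c,\,c)$-LDC with $M\ge cm$ and $N\le2^qd/c$.
2. For all $k,\delta$ there is $c>0$ with the following property. Every $(k,\delta)$-LDC yields a problem with $q\le\log_2(N/c)$ queries and $|U(x)|\le2^{k-1}$, such that $\mathrm{Gap}_m(\ln2)\ge c$ for all $m\le cM$.

This has three consequences.

- With bounded KL and boundedly many perturbations, a constant gap can persist up to $m=2^{\Omega(q)}$ if and only if there are constant-query LDCs of polynomial length. To our knowledge this question of Katz and Trevisan (2000) is open.
- Efremenko (2012) constructs 3-query LDCs of length $\exp\exp O(\sqrt{\log M\log\log M})$. Hence four perturbations and $\mathrm{KL}=\ln2$ already force $q^{\Omega(\log q/\log\log q)}$ examples.
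- Removing the factor $\mu^{-C\mu}$ from Theorem 6, for prescribed queries, constant $K$ and $d=\mathrm{poly}(q)$, would give constant-rate LDCs with polylogarithmically many queries. This would go well beyond the codes of Kopparty et al. (2017).

## 4 From the bounds to an algorithm

The lower bounds concern certificates that hold for all posteriors at once. They do not prevent us from certifying one suitably learned posterior.

**Algorithm 1.** Fix a threat model and $\lambda>0$, and set $Q_0=P$. For $t=1,\dots,m$:

1. Find an optimal attack $a_t\in\mathcal A(z_t)$ against $Q_{t-1}$.
2. Set $Q_t(h)\propto Q_{t-1}(h)\,e^{-\lambda a_t(h)}$.

Return $\bar Q=\frac1m\sum_{t=1}^mQ_{t-1}$.

**Theorem 8.** For every threat model and every $D$, with probability at least $1-\delta$,
$$R_D(\bar Q)\le\min_Q\ \frac{1-\exp\Big(-\lambda R_S(Q)-\frac1m\big[\mathrm{KL}(Q\|P)+\ln\frac1\delta\big]\Big)}{1-e^{-\lambda}} .$$

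The right-hand side is the minimum of Catoni's (2007) bound, with no factor of $q$, $n$ or $d$ and no total variation term. By Proposition 3, twice its value for $L^0$ bounds the worst-case adversarial risk of $H_{\bar Q}$.

The algorithm is Hedge (Freund and Schapire, 1997), and the proof is a standard sequential argument (see Zhang, 2005). We include it to locate the obstruction. On the problem of Theorem 5, $O(d)$ examples suffice to learn and certify a posterior nearly as good as the best one with $\mathrm{KL}\le d$. Certifying all these posteriors accurately takes a number of examples exponential in $q$.

## 5 Conclusion

Against an attacker who queries the deployed voter, PAC-Bayesian bounds can need exponentially more data than against a white-box attacker. This holds for linear voters, and for prescribed queries the cost is governed by locally decodable codes. Certifying only a sequentially trained posterior removes the cost.

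Our lower bounds are worst-case statements, and the linear voters we use have weights of very different magnitudes. We do not know whether Theorem 5 extends to well-conditioned weights or to $\ell_2$ balls. For linear voters, the exponent of $2^q$ also remains between $1/2$ and $1$.

---

# Supplementary Material

## A Proof of Proposition 3

If $H_Q$ errs at $x'$, then voters of total mass at least $1/2$ err at $x'$. An attacker may ignore its queries, and it can only fool voters that err somewhere in $U(x)$. Each of its $2^q$ leaves fools mass at most $L^0$. This proves the first line.

A point mass $\omega$ gives $A^n\ge L^0$, and a union bound gives $A^n\le nL^0$. Now let $\omega$ be uniform on the leaves of an optimal tree. A voter fooled by this tree is fooled by each draw with probability at least $2^{-q}$. It is therefore fooled by one of $n$ draws with probability at least $1-e^{-n2^{-q}}$. ∎

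## B Proof of Proposition 4

Let $\hat Q$ be the empirical distribution of $N$ independent draws from $Q$. We have
$$L(\hat Q,z)-L(Q,z)\le\max_a\big(\mathbb E_{\hat Q}a-\mathbb E_Qa\big),$$
where the maximum may be taken over the given $e^\Pi$ points. Convexity and Hoeffding's maximal inequality yield
$$L(Q,z)\le\mathbb E\,L(\hat Q,z)\le L(Q,z)+\sqrt{\Pi/(2N)} .$$
The middle term is the mean of a $[0,1]$-valued loss on $\mathcal H^N$ under $Q^{\otimes N}$. Since $\mathrm{KL}(Q^{\otimes N}\|P^{\otimes N})\le NK$, inequality (1) gives the claim.

A tree has fewer than $2^{q+1}$ nodes, so there are at most $2^{d2^{q+1}}$ trees. Each attack in Definition 2 is a mixture of the at most $2^{nd}$ attacks given by fixed $n$-tuples. ∎

## C Proof of Theorem 5

**Lemma 9.** Let $z_1,\dots,z_M$ be examples and let $D$ be uniform on them. Suppose that for every $I\subseteq[M]$ there is a posterior $Q_I$ with $\mathrm{KL}(Q_I\|P)\le K$ and
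$$L(Q_I,z_i)\le\alpha\quad(i\in I),\qquad L(Q_I,z_i)\ge\beta\quad(i\notin I).$$

1. For every sample of $m\le M/200$ of these examples, some $Q_I$ has $R_S(Q_I)\le\alpha$ and $R_D(Q_I)\ge0.995\beta$.
2. Let $m\le\sqrt M/200$. Suppose that, with probability at least $1-\delta$ under $D^m$, $\mathsf B(S,Q_I)\ge R_D(Q_I)$ for all $I$. Then for some $D'$ and $I$ we have $R_{D'}(Q_I)\le\alpha$, while $\mathsf B(S,Q_I)\ge0.995\beta$ with probability at least $0.99-\delta$ under $D'^m$.

*Proof.* For part 1, let $I$ be the set of sampled indices.

For part 2, draw $I$ uniformly among the sets of size $\lfloor M/200\rfloor\ge M/400$. Then draw $S$ from the uniform distribution $D_I$ on $\{z_i:i\in I\}$. Conditionally on having no repeated example, the marginal law of $S$ and the law $D^m$ coincide. Under either law, a repetition has probability at most $200m^2/M\le0.005$. The two laws are thus within $0.005$ in total variation.

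The event in the hypothesis depends only on $S$, so it has probability at least $0.99-\delta$ in this experiment. On this event $\mathsf B(S,Q_I)\ge R_D(Q_I)\ge0.995\beta$. By averaging, fix an $I$ for which the event keeps this probability, and take $D'=D_I$. ∎

It remains to construct such a family of linear voters with $K=d$, $\alpha=0.51$ and $\beta=0.995$.

**Parameters.** Let $G=(g-1)s$ and $t=200G$. Let $W$ be the least power of two with $W\ge200stg$. Put
$$q=s\log_2W,\qquad V=\{0,\dots,g-1\}^s,\qquad\Omega=\{0,\dots,W-1\}^s .$$
Then $|V|=M$ and $|\Omega|=2^q$. Also $W<2^{17}(gs)^2$, which gives the stated bound on $q$. For $u\in\Omega$, let $\chi(u)\in\{-1,1\}^{q+1}$ consist of an entry $1$ followed by the $q$ binary digits of $u$, written as signs.

For $I\subseteq V$, let $f_I:\mathbb R^s\to\mathbb R$ be the polynomial of degree less than $g$ in each variable that equals $0$ on $I$ and $1$ on $V\setminus I$. Its total degree is at most $G$. Let $\Gamma\ge1$ bound the absolute values of the coefficients of all polynomials $\lambda\mapsto f_I(v+\lambda o)$ with $I\subseteq V$, $v\in V$ and $o\in\Omega$.

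**Examples.** An input is $x=(T,b,\nu,\pi)$. Here $T$ has rows $T_1,\dots,T_t\in\mathbb R^{q+1}$, the vectors $b,\nu$ lie in $\mathbb R^s$, and $\pi=(\pi_0,\dots,\pi_G)$. The dimension is
$$d=t(q+1)+2s+G+1=O\big(gs^2\log(gs)\big).$$
For $v\in V$, the example $z_v$ has label $-1$ and input
$$T=0,\qquad b=0,\qquad\nu=4tv,\qquad\pi=(2,0,\dots,0).$$

**Voters.** A voter is indexed by $\tau\in[t]$, $u\in\Omega$, a vector $\rho\in\{-50,\dots,50\}^{s+1}$, and a value
$$c\in C_{\tau,u}=\{f_I(u/\tau):I\subseteq V\}.$$
Define its residual $e(x)\in\mathbb R^{s+1}$ by
$$e_0=\frac{\pi_0}2+\Gamma\sum_{l=1}^G\pi_l\tau^{-l}-c,\qquad e_j=Wb_j+\frac{\tau\nu_j}{4t}-u_j\quad(1\le j\le s).$$
Choose $\Lambda$ so that $|\langle\rho,e(x)\rangle|<\Lambda$ for every voter and every $x$ in the unit ball of any example. The voter outputs $+1$ exactly when
$$\Lambda\big(\langle\chi(u),T_\tau\rangle-q-1\big)+\langle\rho,e(x)\rangle\ge0.\tag{2}$$
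The left-hand side is affine in $x$.

**Prior and posteriors.** Under both $P$ and $Q_I$, the triple $(\tau,u,\rho)$ is uniform. Under $P$, the value $c$ is uniform in $C_{\tau,u}$. Under $Q_I$, it equals $f_I(u/\tau)$.

To bound $|C_{\tau,u}|$, let $\ell_k$ be the Lagrange basis polynomials on $\{0,\dots,g-1\}$. Then
$$(g-1)!\,\tau^{g-1}\ell_k(u_j/\tau)=\pm\binom{g-1}{k}\prod_{k'\ne k}(u_j-k'\tau).$$
These are integers, and the sum over $k$ of their absolute values is at most $(2W)^{g-1}$. Hence $((g-1)!)^s\tau^Gf_I(u/\tau)$ is an integer of absolute value at most $(2W)^G$. It follows that $|C_{\tau,u}|\le3(2W)^G$. Since $d\ge200G(q+1)$,
$$\mathrm{KL}(Q_I\|P)\le\ln3+G\ln(2W)\le d,\qquad|\mathcal H|\le t\,2^q\,101^{s+1}\cdot3(2W)^G\le2^d .$$

**A successful attack when $v\notin I$.** Let $o=u-\tau v$. If every $u_j\ge tg$, then $o\in\Omega$. This has probability at least $1-stg/W\ge0.995$, and we assume that it holds.

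The attacker first learns $o$. Fix $j$ and a half-integer $\theta$. For each $\tau'$, the map $u\mapsto u_j-\tau'v_j-\theta$ is linear in $\chi(u)$, so it equals $\langle\chi(u),T^*_{\tau'}\rangle$ for some row $T^*_{\tau'}$. Query the input whose $T$ part is a sufficiently large multiple of $T^*$ and whose other parts vanish. By (2), the answer is the sign of $o_j-\theta$. Binary search therefore finds $o$ with $s\log_2W=q$ queries.

Since $f_I(v)=1$, we can write $f_I(v+\lambda o)=1+\sum_{l=1}^Gp_l\lambda^l$. The attacker leaves $\nu$ and $\pi_0$ unchanged and sets
$$b=o/W,\qquad\pi_l=p_l/\Gamma\quad(l\ge1),\qquad T_{\tau'}=\chi(o+\tau'v)\ \text{ whenever }o+\tau'v\in\Omega .$$
The other rows stay zero. No coordinate moves by more than $1$.

For the drawn voter, $T_\tau=\chi(u)$, so the first term of (2) vanishes. Also $u/\tau=v+o/\tau$, so $e=0$. The voter outputs $+1$, and $L^q(Q_I,z_v)\ge0.995$.

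**An upper bound on all attacks when $v\in I$.** Fix any $x$ in the unit ball of $z_v$. The entries of $T$ lie in $[-1,1]$, so the first term of (2) is nonpositive. A fooled voter must therefore satisfy
$$\langle\rho,e\rangle\ge0\qquad\text{and}\qquad\langle\chi(u),T_\tau\rangle>q .$$
The second condition forces every entry of $T_\tau$ to have the sign of the corresponding entry of $\chi(u)$. For each $\tau$, at most one $u$ satisfies it. Call these pairs $(\tau,u)$ *active*.

We claim that at most $G$ active pairs have $e=0$ when $c=f_I(u/\tau)$. Suppose $G+1$ of them do. Their values of $\tau$ are distinct. Subtracting the equations $e_j=0$ for two of them gives
$$(u_j-u'_j)-(\tau-\tau')v_j=(\tau-\tau')\Big(\frac{\nu_j}{4t}-v_j\Big).$$
The left side is an integer, and the right side has absolute value less than $1/4$. So both vanish and $\nu=4tv$. All $G+1$ pairs then satisfy $u=Wb+\tau v$.

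The equations $e_0=0$ now say that the polynomials
$$\lambda\mapsto f_I(v+\lambda Wb)\qquad\text{and}\qquad\lambda\mapsto\frac{\pi_0}2+\Gamma\sum_{l=1}^G\pi_l\lambda^l$$
agree at $G+1$ distinct points $\lambda=1/\tau$. Both have degree at most $G$, so they are equal. But their constant terms are $f_I(v)=0$ and $\pi_0/2\ge1/2$. This contradiction proves the claim.

If $e\ne0$, then $\Pr_\rho[\langle\rho,e\rangle=0]\le1/101$. By symmetry, $\Pr_\rho[\langle\rho,e\rangle\ge0]\le\frac12+\frac1{202}$. Each pair $(\tau,u)$ has mass $2^{-q}/t$, so $x$ fools mass at most
$$2^{-q}\Big(\frac Gt+\frac12+\frac1{202}\Big)\le0.51\cdot2^{-q}.$$
Proposition 3 gives $L^q(Q_I,z_v)\le0.51$, and Lemma 9 completes the proof. ∎

The convention for ties in (2) is immaterial. There are finitely many voters and the balls are compact. Adding a small enough positive constant to (2) therefore leaves unchanged which sets of voters can be fooled together.

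## D Proof of Theorem 6

For the upper bounds, take $N=\lceil8\Pi\rceil$ in Proposition 4. The gap is then below $1/2$ whenever $m>8NK$. We turn to the lower bounds.

**Parameters.** Let $\eta=2^{-10}$ and $\kappa_1=\lfloor\frac12\log_2d\rfloor$. For large $C$ we have $\kappa_1\ge20$.

- If $q<10$, put $\ell=0$ and $\kappa=10$.
- Otherwise, put $\ell=\lceil q/\kappa_1\rceil$ and $\kappa=\lfloor q/\ell\rfloor$.

In both cases $10\le\kappa\le\kappa_1$ and $\ell\le3\mu$, and $q_0=q-\ell\kappa$ lies in $[0,\ell+9]$. Let $\mathbb F$ be the field with $t=2^\kappa$ elements, and set
$$G=\eta t-1,\qquad J=\lfloor K/7\rfloor,\qquad w=\lfloor d/(2\eta t\kappa)\rfloor .$$
Then $w\ge1$ and $d/4\le\eta tw\kappa\le d/2$. We identify $\mathbb F^w$ additively with $\mathbb F_2^{w\kappa}$.

Since $G<t$, the polynomial functions of total degree at most $G$ on $\mathbb F^{\ell+1}$ form a space of dimension $\binom{G+\ell+1}{\ell+1}$. Choose a set $E$ of that many points on which their values can be prescribed freely. The examples are indexed by $i=(j,\xi,l)\in[J]\times E\times[w\kappa]$. Their number satisfies
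$$M\ \ge\ \frac K{14}\cdot\frac{(\eta t)^{\ell+1}}{(\ell+1)!}\,w\kappa\ \ge\ \frac{\eta^\ell\,2^{-\ell-9}}{56\,(\ell+1)!}\,2^qdK\ \ge\ \mu^{-O(\mu)}\,2^qdK.\tag{3}$$
For a set $I$ of indices, choose polynomial maps $f_1,\dots,f_J:\mathbb F^{\ell+1}\to\mathbb F^w$ of degree at most $G$, such that bit $l$ of $f_j(\xi)$ is $0$ exactly when $(j,\xi,l)\in I$.

**Voters.** A voter consists of:

- a point $r=(r_0,r')\in\mathbb F\times\mathbb F^\ell$;
- a string $\zeta\in\{0,1\}^{q_0}$;
- a linear map $\varphi:\mathbb F_2^{w\kappa}\to\mathbb F_2^{10}$;
- values $c_1,\dots,c_J\in\mathbb F_2^{10}$.

The prior is uniform. Under $Q_I$, the triple $(r,\zeta,\varphi)$ is uniform and $c_j=\varphi(f_j(r))$. Thus $\mathrm{KL}(Q_I\|P)=10J\ln2\le K$.

Given $\xi=(\xi_0,\xi')$ with $r_0\ne\xi_0$, the *cell* of the voter is the $q$-bit string $(v,\zeta)$, where $v=(r'-\xi')/(r_0-\xi_0)$. If $r_0=\xi_0$, its cell is the zero string.

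An input is a tuple $(k,i,u,p)$. Here $k\in\{0,\dots,q\}$, $i=(j,\xi,l)$ is an index, $u\in\{0,1\}^q$, and $p$ is a univariate polynomial of degree at most $G$ with coefficients in $\mathbb F^w$. The polynomial takes at most $d/2$ bits. The other fields take $O(q+\log K+\log d)$ bits, which is at most $d/2$ for large $C$.

If $k\ge1$, the voter outputs bit $k$ of its cell, as a sign. If $k=0$, it outputs $+1$ exactly when all of the following hold:

- $r_0\ne\xi_0$, and $u$ is its cell;
- bit $l$ of $p(0)$ is $1$;
- $\varphi(p(r_0-\xi_0))=c_j$.

The example $z_i$ has input $(0,i,0,0)$ and label $-1$. Its admissible inputs are all tuples $(0,i,u,p)$.

**The case $i\notin I$.** The attacker learns the cell $(v,\zeta)$ with $q$ prescribed queries. It submits this cell together with $p(\tau)=f_j(\xi+\tau(1,v))$. This succeeds unless $r_0=\xi_0$, so $L^q(Q_I,z_i)\ge1-\eta$.

**The case $i\in I$.** Fix $u=(v,\zeta)$ and $p$. We may assume that bit $l$ of $p(0)$ is $1$. Then $p$ differs from $\tau\mapsto f_j(\xi+\tau(1,v))$, and the two agree at no more than $G$ values of $\tau$.

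A fooled voter has this $\zeta$ and has $r=\xi+\tau(1,v)$ for some $\tau\neq 0$. Each such pair $(r,\zeta)$ has mass $2^{-q}/t$. Where the two polynomials differ, their images under $\varphi$ agree with probability $\eta$. Hence
$$L^0(Q_I,z_i)\le2^{-q}(G/t+\eta)\le2\eta\,2^{-q},$$
and $L^q(Q_I,z_i)\le2\eta$ by Proposition 3. Lemma 9 and (3) prove the lower bound, for both free and prescribed queries.

**The risk $A^n$.** Use the construction with $q'=\max\{0,\lfloor\log_2n\rfloor-2\}$ queries. Then $n2^{-q'}<8$, so $A^n\le16\eta<0.02$ for $i\in I$. Moreover, either $q'=0$ or $n2^{-q'}\ge4$. In both cases Proposition 3 gives $A^n\ge(1-e^{-4})(1-\eta)>0.98$ for $i\notin I$. Lemma 9 applies again. ∎

## E Proof of Theorem 7

A set $\mathcal V\subseteq[0,1]^m$ *$c$-shatters* $I\subseteq[m]$ if there are levels $\theta_i$ such that, for every $\sigma\in\{-1,1\}^I$, some $v\in\mathcal V$ satisfies $\sigma_i(v_i-\theta_i)\ge c$ for all $i\in I$.

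**Lemma 10.** For every $\gamma\in(0,1)$ there is $c>0$ with the following property. If $\mathbb E_\sigma\sup_{v\in\mathcal V}\frac1m\sum_i\sigma_iv_i\ge\gamma$ for uniform signs $\sigma$, then $\mathcal V$ $c$-shatters a set of size at least $cm$.

*Proof.* Mendelson and Vershynin (2003, Theorem 1) give absolute constants $C_0,c_0$ such that $\mathcal V$ has an $\varepsilon$-net of size at most $(2/\varepsilon)^{C_0\Delta}$ in the normalized Euclidean norm. Here $\Delta$ is the largest size of a $c_0\varepsilon$-shattered set. Take $\varepsilon=\gamma/2$. Massart's finite class bound gives
$$\gamma\le\gamma/2+\sqrt{2C_0\Delta\ln(4/\gamma)/m},$$
and the claim follows. ∎

### Part 1

Constants here depend only on $K$ and $\eta$. By symmetrization, there are examples $z_1,\dots,z_m$ and posteriors $Q_\sigma$ with $\mathrm{KL}\le K$ such that
$$\mathbb E_\sigma\frac1m\sum_i\sigma_iL(Q_\sigma,z_i)\ge\eta/2 .$$

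**Truncation.** Let $\psi_\sigma=dQ_\sigma/dP$, $\Lambda=e^{8(K+1)/\eta}$ and $\phi_\sigma=\min\{1,\psi_\sigma/\Lambda\}$. We have $\mathbb E_{Q_\sigma}(\ln\psi_\sigma)_+\le K+1$, so Markov's inequality gives $Q_\sigma(\psi_\sigma>\Lambda)\le\eta/8$. Therefore
$$\Big|L(Q_\sigma,z_i)-\Lambda\max_{a\in\mathcal A(z_i)}\mathbb E_P[\phi_\sigma a]\Big|\le\eta/8 .$$

**Encoding.** Draw $h_1,\dots,h_N\sim P$ and $\upsilon_1,\dots,\upsilon_N$ uniform in $[0,1]$, all independent. Put $w^\sigma_r=\mathbf I[\upsilon_r\le\phi_\sigma(h_r)]$. For $w\in\{0,1\}^N$, define
$$F_i(w)=\max_{a\in\mathcal A(z_i)}\frac1N\sum_{r=1}^Nw_r\,a(h_r).$$
There are at most $2^{d2^q}$ attacks on each example. By Hoeffding's maximal inequality, some $N=O(2^qd)$ ensures, for every $\sigma$ and $i$,
$$\mathbb E\,\Big|F_i(w^\sigma)-\max_a\mathbb E_P[\phi_\sigma a]\Big|\le\frac\eta{8\Lambda}.$$
We can thus fix the draws so that $\mathbb E_\sigma\frac1m\sum_i\sigma_iF_i(w^\sigma)\ge\eta/(4\Lambda)$.

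By Lemma 10, the vectors $(F_i(w))_{i\le m}$ $c_1$-shatter a set $I$ of size at least $c_1m$, with levels $\theta_i$. Encode each message in $\{-1,1\}^I$ by a word $w$ that realizes it.

**Decoding.** Suppose $\tilde w$ differs from a codeword in at most a fraction $c_1/4$ of the positions. Then $F_i(\tilde w)$ is on the correct side of $\theta_i$ by at least $3c_1/4$.

Partition $[N]$ into cells according to the answers of $h_r$ to the prescribed queries of $z_i=(x_i,y_i)$. The partition does not depend on the word, and
$$F_i(\tilde w)=\sum_{\text{cells }B}\frac{|B|}N\max_{x'\in U(x_i)}\frac1{|B|}\sum_{r\in B}\tilde w_r\,\mathbf I[h_r(x')\ne y_i].$$
Choose a cell with probability $|B|/N$, read $k$ independent uniform positions in it, and compute the corresponding empirical maximum. This estimator lies in $[0,1]$. Its bias is at most $\sqrt{d\ln2/(2k)}$, which is at most $c_1/4$ for some $k=O(d)$.

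The average of $O(c_1^{-2})$ independent copies is within $c_1/4$ of its mean with probability at least $2/3$. Comparing it with $\theta_i$ decodes bit $i$ with $O(d)$ nonadaptive queries. ∎

### Part 2

We use the normal form of LDCs (Katz and Trevisan, 2000; Yekhanin, 2012, Lemma 6.2). A $(k,\delta)$-LDC yields a code $\mathsf C:\{-1,1\}^M\to\{-1,1\}^{N'}$ with $N'=O(N)$, and for each $i$ a family $\mathcal M_i$ of at least $c_2N'$ disjoint $k$-subsets of $[N']$, such that
$$\mathbb E_\sigma\Big[\sigma_i\prod_{r\in B}\mathsf C(\sigma)_r\Big]\ge c_2\qquad(B\in\mathcal M_i).$$
The constants depend only on $k$ and $\delta$.

Take as voters the pairs $(r,b)\in[N']\times\{-1,1\}$, with the uniform prior. Let $Q_\sigma$ be uniform on the pairs $(r,\mathsf C(\sigma)_r)$. Its KL divergence is $\ln2$.

For example $z_i$, introduce $q=\lceil\log_2(N'+1)\rceil$ query points. On these, the voter spells the name of the block of $\mathcal M_i$ containing $r$, or reports that there is none. Introduce also one admissible input for each $\pi\in\{-1,1\}^k$ with $\prod_j\pi_j=1$. The voter errs on this input exactly when $r$ is the $j$-th element of a block and $\pi_j=b$.

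The attacker can fool all $k$ voters of a block if the product of their symbols is $1$. Otherwise it can fool $k-1$ of them and no more. Thus
$$L(Q_\sigma,z_i)=\frac1{N'}\sum_{B\in\mathcal M_i}\Big(k-\frac12+\frac12\prod_{r\in B}\mathsf C(\sigma)_r\Big),$$
and $\mathbb E_\sigma[\sigma_iL(Q_\sigma,z_i)]\ge c_2^2/2$. By Lemma 10, these loss vectors $c_3$-shatter a set $I$ with $|I|\ge c_3M$, with levels $\theta_i$.

Let $D$ be uniform on $\{z_i:i\in I\}$ and let $m\le|I|/2$. Write $\Delta_i$ for $1/|I|$ minus the frequency of $z_i$ in the sample. Then $\mathbb E\Delta_i=0$. At least half of the examples are unseen, so $\sum_i|\Delta_i|\ge1$. A posterior realizing the signs of the $\Delta_i$ satisfies
$$R_D(Q)-R_S(Q)=\sum_i\Delta_iL(Q,z_i)\ge\sum_i\Delta_i\theta_i+c_3 .$$
Taking expectations gives $\mathrm{Gap}_m(\ln2)\ge c_3$. ∎

## F Proof of Theorem 8

Let $c=1-e^{-\lambda}$ and $Z_t=\mathbb E_{h\sim P}\exp\big(-\lambda\sum_{i\le t}a_i(h)\big)$. Since $e^{-\lambda u}\le1-cu$ on $[0,1]$,
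$$Z_t/Z_{t-1}=\mathbb E_{h\sim Q_{t-1}}e^{-\lambda a_t(h)}\le1-c\,L(Q_{t-1},z_t).$$
The example $z_t$ is independent of the past. Hence $Z_t\big/\prod_{i\le t}\big(1-cR_D(Q_{i-1})\big)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta$,
$$\delta Z_m\le\prod_{t=1}^m\big(1-cR_D(Q_{t-1})\big)\le\big(1-cR_D(\bar Q)\big)^m .$$
The last step uses the inequality of arithmetic and geometric means and the convexity of $R_D$.

For every $Q$, the Donsker–Varadhan inequality gives
$$-\ln Z_m\le\lambda\sum_{t=1}^m\mathbb E_Q\,a_t+\mathrm{KL}(Q\|P)\le\lambda mR_S(Q)+\mathrm{KL}(Q\|P).$$
Combining the last two displays and solving for $R_D(\bar Q)$ proves the theorem. ∎
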